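\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\B}[1]{\mathbf{#1}}
\newcommand{\Ph}{\mathbf{\Phi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hz}{\hat{\mathbf{z}}}
\newcommand{\hy}{\hat{\mathbf{y}}}

\begin{document}

\title{A Null Space Characterization of\\ Online Recovery Guarantees for OMP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If Orthogonal Matching Pursuit (OMP) recovers all $K$-sparse signals in $K$ steps, then the observation matrix has the null space property, and basis pursuit (BP) succeeds as well. We ask what the null space must satisfy when OMP is instead run until its residue vanishes. For online guarantees, which require recovery from an intermediate support estimate, we give an exact answer. Apart from uniqueness of the solution, the only requirement is that the largest entry of every nonzero null vector be smaller than the $\ell_1$ norm of its tail. This condition is necessary, and any matrix which satisfies it acquires the guarantee after columns are added that create no new linear dependence. Consequently, $n$ columns of a matrix on which OMP recovers all $K$-sparse signals can span as few as $\Theta(K\log n/\log K)$ dimensions, and no fewer, whereas BP needs $\Omega(K\log(n/K))$. We also give an explicit matrix with $O(K)$ unit-norm columns on which OMP recovers all $K$-sparse signals within $4K+3$ iterations, while BP fails on a $2$-sparse signal.
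\end{abstract}

\section{Introduction}

Suppose that a signal $\B x\in\mathbb{R}^N$ with at most $K$ nonzero entries is observed through
\begin{equation}
\B y=\Ph\B x,\qquad \Ph\in\mathbb{R}^{M\times N}. \nonumber
\end{equation}
Basis pursuit (BP) \cite{BP} estimates $\B x$ by the solution of least $\ell_1$ norm. Orthogonal Matching Pursuit (OMP) \cite{Pati} grows a support estimate $S$. Its residue $\B r$ is the component of $\B y$ orthogonal to the columns indexed by $S$, and each iteration adds to $S$ an index $j$ maximizing $|\ip{\phi_j}{\B r}|$. As in \cite{KE}, we write OMP$_K$ for the algorithm stopped after $K$ iterations, and OMP$_e$ for the algorithm stopped when $\B r=\B 0$. The latter may select false indices and still recover $\B x$.

The null spaces which allow recovery by BP are known exactly. This paper asks which null spaces allow recovery by OMP$_e$. In particular, if OMP$_e$ recovers all $K$-sparse signals, must BP do so?

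\subsection{Null Space Property}

Let $\sigma_s(\B h)$ be the sum of all but the $s$ largest magnitudes of the entries of $\B h$.
\begin{definition}[Null Space Property]
A matrix has the null space property (NSP) of order $K$ if, for every nonzero null vector $\B h$, the $K$ largest magnitudes of $\B h$ add up to less than $\sigma_K(\B h)$.
\end{definition}

BP recovers all $K$-sparse signals if and only if the NSP holds \cite{GN,CDD}. For $2\le K\le N/2$ this forces
\begin{equation}\label{eq:FPRU}
\operatorname{rank}\Ph\geq \frac{\lfloor K/2\rfloor}{\ln 9}\,\ln\frac{N}{2K},
\end{equation}
see \cite[Lemma 2.4]{FPRU}. By the results of Tropp \cite{Tropp}, recovery of all $K$-sparse signals by OMP$_K$ also implies the NSP. Both guarantees survive the deletion of columns. Adding columns to a matrix can therefore help neither BP nor OMP$_K$.

\subsection{Earlier Analyses of OMP with False Indices}

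Plumbley \cite{Plumbley} observed that OMP may recover a signal after a false selection. Zhang \cite{Zhang} proved that $30K$ iterations recover all $K$-sparse signals if the restricted isometry constant satisfies $\delta_{31K}\le 1/3$. A simpler proof of such a result is in \cite{CDD2}, and Wang and Shim \cite{WS} lowered the count to $\lceil 2.8K\rceil$ under a smaller constant. These isometry assumptions imply the NSP. OMP is known to compare favourably with BP on random signals with unequal magnitudes, both empirically \cite{KE} and theoretically \cite{Schnass}, but this does not settle the comparison over all signals.

Karahanoglu and Erdogan studied recovery from an intermediate iteration.
\begin{theorem}[Online guarantee \cite{KE}]\label{thm:KE}
Let the support estimate for a $K$-sparse signal contain $n_c$ correct and $n_f$ false indices. If
\begin{equation}
\delta_{K+n_f+1}<\frac{1}{\sqrt{K-n_c}+1}, \nonumber
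\end{equation}
then OMP$_e$ recovers the signal in $K-n_c$ further iterations.
\end{theorem}

Ge and Chen \cite{GC} sharpened the bound to $1/\sqrt{K-n_c+1}$. The proof of Theorem~\ref{thm:KE} does not depend on how the estimate was obtained, and it involves only the numbers $s=K+n_f$ and $k=K-n_c$. We give the resulting recovery property a name, without limiting the number of iterations.

\begin{definition}\label{def:online}
Let $1\le k\le s$. A signal $\B x$ with support $T$ and a set $S_0$ form an \emph{admissible pair} if $|T\cup S_0|\le s$ and $|T-S_0|\le k$. A matrix has the \emph{online guarantee of order $(s,k)$} if OMP$_e$, started from $S_0$, recovers $\B x$ for every admissible pair.
\end{definition}

The order $(K,K)$ includes recovery of all $K$-sparse signals from the empty set. Exact conditions for completing a partial support \emph{without further false selections} were found in \cite{Soussen,Herzet}. Herzet et al.\ \cite{Herzet} showed that the condition for OMP implies a truncated NSP. Taken over all admissible pairs, this says that the $k$ largest magnitudes of a nonzero null vector add up to less than $\sigma_s(\B h)$. This is the closest earlier result to ours. We know of no counterpart which allows further false selections.

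\subsection{Our Contributions}

The condition which governs OMP$_e$ is that every nonzero null vector satisfy
\begin{equation}\label{eq:P}
\|\B h\|_0>s+k \quad\text{and}\quad \|\B h\|_\infty<\sigma_s(\B h).
\end{equation}
The first part is needed by any decoder. The second is the truncated NSP for a \emph{single} missing index, however many are actually missing.

Call $\Ph$ an \emph{extension} of $\B A\in\mathbb{R}^{d\times n}$ if its first $n$ columns are $\B W\B A$ for an isometry $\B W$. Up to a rotation, which does not affect OMP, this means
\begin{equation}
\Ph=\begin{bmatrix}\B A&*\\ \B 0&*\end{bmatrix}. \nonumber
\end{equation}
Theorem~\ref{thm:main} states that $\B A$ has an extension with the online guarantee of order $(s,k)$ if and only if $\ker\B A$ satisfies (\ref{eq:P}). The extension can be taken to have null space $\ker\B A\times\{\B 0\}$, and the guarantee covers signals on the added columns too. If $\B A$ has unit-norm columns, no two of them orthogonal, then the added columns can have unit norm. Thus adding columns can help OMP$_e$, and (\ref{eq:P}) says exactly how far.

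Section~\ref{sec:BP} compares the outcome with BP. Theorem~\ref{thm:rank} shows that the analogue of (\ref{eq:FPRU}) for $n$ columns has the exact order $K\ln n/\ln K$. For $n=K^2$ this is $O(K)$, and BP can then fail on almost all $K$-sparse sign patterns on those columns while OMP$_e$ fails on none.

The extensions are very large and badly conditioned. They determine what OMP$_e$ requires of a null space, and are not proposed as practical decoders. Theorem~\ref{thm:small} shows that OMP$_e$ already separates from BP on a small explicit matrix, with $O(K)$ iterations.

\subsection{Notation}

All matrices are real, $^*$ is the transpose, $\|\cdot\|$ is the Euclidean or spectral norm, and $[n]=\{1,\dots,n\}$. The columns of $\B A$ and $\Ph$ are $\B a_j$ and $\phi_j$. The vector $\B x_I$ agrees with $\B x$ on $I$ and is zero elsewhere. At a given iteration, $S$ is the support estimate, $c_j=\ip{\phi_j}{\B r}$ are the correlations, and $\lambda=\max_j|c_j|$. Thus $c_j=0$ for $j\in S$, and $\lambda>0$ until termination. Indices in $S$, including those in $S_0$, are called selected.

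We say that OMP$_e$ \emph{recovers} $\B x$ if, however ties are broken, $\B x$ is the unique solution of $\Ph\B x=\B y$ supported in the final set $S$. Unless stated otherwise, $S_0=\emptyset$.

\section{Theoretical Analysis}

Most of the work lies in proving that (\ref{eq:P}) is sufficient. We repeat the observations in a long sequence of blocks with rapidly decreasing weights, and add columns whose selection erases single rows. Each block tests one guess for the missing part of the signal. The erasing columns always beat the false columns of $\B A$, so OMP$_e$ removes one block after another. At a block whose guess is accurate, a correct column of $\B A$ wins. Columns which absorb single rows are familiar from error correction \cite{WM}.

\subsection{Preliminaries}

Until Section~\ref{sec:char}, we assume that $\ker\B A$ satisfies (\ref{eq:P}). By rescaling and adding zero rows, we also assume $\|\B a_j\|\le1$ and $d\ge3$. The first part of (\ref{eq:P}) gives $\mu>0$ with
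\begin{equation}\label{eq:mu}
\|\B A\B z\|\ge\mu\|\B z\|\quad\text{whenever }\|\B z\|_0\le s+k.
\end{equation}
The second part enters through a standard duality argument.

\begin{lemma}\label{lem:dual}
There is $\gamma\in(0,1/2]$ with the following property. For all $i\in U\subset[n]$ with $|U|\le s$, some vector $\B w=\B w_{U,i}$ satisfies $\ip{\B w}{\B a_i}=1$, $\ip{\B w}{\B a_j}=0$ for $j\in U-\{i\}$, and $|\ip{\B w}{\B a_j}|\le1-2\gamma$ for $j\notin U$.
\end{lemma}
\begin{IEEEproof}
By (\ref{eq:P}) and compactness, there is $\gamma$ such that $|h_i|\le(1-2\gamma)\|\B h_{U^c}\|_1$ on $\ker\B A$ for all such $U$ and $i$. So $\B h_{U^c}\mapsto-h_i$ is a well-defined functional of norm at most $1-2\gamma$ on a subspace of $\ell_1(U^c)$. The Hahn--Banach theorem gives $\B u$ supported in $U^c$ with $\|\B u\|_\infty\le1-2\gamma$ and $\B e_i+\B u\perp\ker\B A$. Hence $\B e_i+\B u=\B A^*\B w$ for some $\B w$.
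\end{IEEEproof}

A \emph{test} is a triple $(U,i,\hz)$, where $U$ and $i$ are as above, and $\hz$ is a $k$-sparse vector supported in $U$ with $\hat z_i=1=\|\hz\|_\infty$. Put $\B w=\B w_{U,i}$ and $\hy=\B A\hz$, so that $\ip{\B w}{\hy}=1$. With $\B\Pi$ the orthogonal projector onto $\hy^\perp$, let
\begin{equation}
\B Q=\B w\B w^*+\frac{\gamma^2}{d-1}\B\Pi . \nonumber
\end{equation}
This matrix is positive definite, and $\B Q\hy=\B w$. The tests form a compact set. Hence there are $q>0$ and $\beta\ge1$ such that $\B Q\succeq q\B I$ and $\|\B w\|+\gamma\le\beta$ for all tests.

A \emph{group} for a test consists of the $2(d-1)$ vectors $\B w\pm\gamma\B o$, where $\B o$ runs through an orthonormal basis of $\hy^\perp$. Each such vector $\B b$ has $\|\B b\|\le\beta$ and $\ip{\B b}{\hy}=1$. Over a group, the mean of $\B b$ is $\B w$, and the mean of $\B b\B b^*$ is $\B Q$.

A \emph{block} is a list $\B b_1,\dots,\B b_m$ made of groups for one test, in which any $2d^2$ vectors span $\mathbb{R}^d$. Blocks exist for every multiple $m$ of $2(d-1)$. To see this, draw the bases independently and uniformly. Any $2d^2$ vectors include $d$ from different groups. These are independent uniform points on a sphere of dimension $d-2\ge1$ in the hyperplane $\ip{\B b}{\hy}=1$. They are almost surely affinely independent, hence linearly independent.

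The next lemma will exclude false selections, and the one after it will force correct selections. Their constants do not depend on the test, the block, or $m$.

\begin{lemma}\label{lem:safe}
Fix $\eta>0$ with $2\eta<\gamma$ and $8d\eta<\min(1,\mu\sqrt q)$. Given a block and an $s$-sparse $\B z$, let $u_l=\omega_l\ip{\B b_l}{\B A\B z}$, where $\omega_l\in\{0\}\cup[1-\eta,1]$. If $|u_l|\le1$ for all $l$ and
\begin{equation}\label{eq:safe}
\Big|\frac1m\sum_{l}u_l\ip{\B b_l}{\B a_j}\Big|\ge1-2\eta,
\end{equation}
then $z_j\ne0$.
\end{lemma}
\begin{IEEEproof}
For $j\neq i$ we have $|\ip{\B b_l}{\B a_j}|\le1-\gamma$, so (\ref{eq:safe}) forces $j=i$. Changing the sign of $\B z$ if necessary, assume that the sum is positive. The numbers $\ip{\B b_l}{\B a_i}$ are at least $1/2$ and have mean $1$. Therefore the nonnegative numbers $1-u_l$ have mean at most $4\eta$.

The same bound holds for the mean over some group, and there $1-u_l\le8d\eta<1$ for each $l$. In this group $\omega_l\ge1-\eta$, so
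\begin{equation}
|\ip{\B b_l}{\B A(\B z-\hz)}|=|u_l/\omega_l-1|\le8d\eta. \nonumber
\end{equation}
Averaging the squares gives $q\|\B A(\B z-\hz)\|^2\le(8d\eta)^2$. By (\ref{eq:mu}), $\|\B z-\hz\|<1$. Since $\hat z_i=1$, we get $z_i\ne0$.
\end{IEEEproof}

\begin{lemma}\label{lem:prog}
There is $\xi\in(0,q/2]$ such that the following holds for every block of every test $(U,i,\hz)$. Let $I\subset U$ contain the support of $\hz$. Let $\B v=\B A\B z$, where $\B z$ is supported in $U$ and $\|\B z_I-\hz\|_1\le\xi$. If $\B f\perp\B a_j$ for all $j\in U-I$ and $\|\B f-\B Q\B v\|\le\xi\|\B v\|$, then
\begin{equation}
\ip{\B f}{\B a_i}>(1-\eta)\max_l|\ip{\B b_l}{\B v}|. \nonumber
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\B u=\B A\B z_{U-I}$. Then $\|\B v-\hy-\B u\|\le\xi$ and $\ip{\B Q\hy}{\B u}=\ip{\B w}{\B u}=0$. As $\|\B Q\|\le\beta^2$,
\begin{equation}
0=\ip{\B f}{\B u}\ge q\|\B u\|^2-\xi(\beta^2+\|\B v\|)\|\B u\|. \nonumber
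\end{equation}
Since $\|\B v\|\le k+\xi+\|\B u\|$ and $\xi\le q/2$, this gives $\|\B u\|=O(\xi)$. Hence $\B v=\hy+O(\xi)$ and $\B f=\B w+O(\xi)$, with constants depending only on $q$, $\beta$ and $k$. So $\ip{\B f}{\B a_i}$ and all $\ip{\B b_l}{\B v}$ equal $1+O(\xi)$, and a small enough $\xi$ works.
\end{IEEEproof}

\subsection{Construction of the Extension}

We speak of the \emph{normalized case} when all $\|\B a_j\|=1$ and $\chi=\min_{j,j'}|\ip{\B a_j}{\B a_{j'}}|>0$. The parameters are chosen in the following order.

\begin{enumerate}
\item For all $i\in I\subset U\subset[n]$ with $|I|\le k$ and $|U|\le s$, take a finite $\xi$-net, in the $\ell_1$ norm, of the vectors $\hz$ supported in $I$ with $\hat z_i=1=\|\hz\|_\infty$. This gives a list of $P$ tests. Repeat the list $k+2$ times, and number the resulting tests $t=1,\dots,J$, where $J=(k+2)P$.

\item Fix $0<\nu\le\min(\eta,\xi/(2\beta))$. In the normalized case, first fix $\vartheta>0$ with $8\sqrt d\,\vartheta<\min(\chi,\mu)$, and require also $\nu\le\vartheta^2/2$.

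\item Take a multiple $m$ of $2(d-1)$ and an integer $L$ with
\begin{equation}\label{eq:mL}
\frac{2\beta(2d^2J+s)}{m}\le\frac\nu3,\quad 2(2d+s)\sqrt{\frac{2d}{L}}\le\frac\nu3 .
\end{equation}
Choose a block $\B b_{t,1},\dots,\B b_{t,m}$ for test $t$, and write $\B Q_t$ for the matrix of that test.

\item Let $[\B F\;\B G]$, with $\B F,\B G\in\mathbb{R}^{L\times d}$, be the matrix whose $l$th row is $\sqrt{2/L}\,(\cos\frac{2\pi jl}{L},\sin\frac{2\pi jl}{L})_{j\in[d]}$. Its columns are orthonormal, and its rows have norm $\sqrt{2d/L}$. Any $2d+1$ rows have rank $2d$, because a nonzero trigonometric polynomial of degree at most $d$ has at most $2d$ zeros in a period.

\item Fix $\rho>0$ such that $\|\B C\B u\|_\infty\ge\rho\|\B u\|$ for all $\B u$, whenever the rows of $\B C$ are $2d+1$ rows of $[\B F\;\B G]$ or $2d^2$ vectors of one block.

\item Let $\kappa>0$ be sufficiently small. From here on, the constants in $O(\cdot)$ may depend on all earlier choices, but not on $\kappa$, the signal, or the iteration.
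\end{enumerate}

Define $\B W$ by
\begin{equation}\label{eq:W}
\B W\B v=\begin{bmatrix}(\B F\B R+\sqrt\kappa\,\B G)\B v\\[2pt]
\big(\sqrt{\kappa^t/m}\,\ip{\B b_{t,l}}{\B v}\big)_{t\in[J],\,l\in[m]}\\[2pt]
\sqrt{\kappa^{J+1}}\,\B v\\ \B 0\end{bmatrix},
\end{equation}
where
\begin{equation}
\B R=\Big((1-\kappa-\kappa^{J+1})\B I-\sum_t\kappa^t\B Q_t\Big)^{1/2}=\B I+O(\kappa). \nonumber
\end{equation}
Then $\B W^*\B W=\B I$. The first $L$ rows are the \emph{entrance rows}, with unit vectors $\B e_l$. Row $(t,l)$ has unit vector $\B e_{t,l}$. The zero part of (\ref{eq:W}) supplies the private coordinates used below. The matrix $\Ph$ consists of the \emph{original} columns $\B W\B a_j$ and the following added columns.

\begin{itemize}
\item Each entrance row has one \emph{eraser} $\Lambda\B e_l$. Here $\Lambda=1$ in the normalized case, and $\Lambda=3\sqrt L/\nu$ otherwise.

\item Each row $(t,l)$ has two erasers
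\begin{equation}
\sqrt{1-\epsilon_t^2}\,\B e'_{t,l}\pm\epsilon_t\B e_{t,l},\qquad \epsilon_t=(1-\eta)\sqrt{m\kappa^t}, \nonumber
\end{equation}
where the coordinate $\B e'_{t,l}$ is private to the pair. For small $\kappa$ we have $\epsilon_t^2\le\eta$.

\item In the normalized case there are also \emph{guards}. Fix an orthonormal basis $\mathcal O_j$ of each $\B a_j^\perp$. For every vector $\B p=\cos\vartheta\,\B a_j\pm\sin\vartheta\,\B o$ with $j\in[n]$ and $\B o\in\mathcal O_j$, add $2s$ columns. Each equals $\sqrt{1-\kappa}\,\B F\B p$ on the entrance rows, $\sqrt\kappa$ on a private coordinate of its own, and zero elsewhere.
\end{itemize}

In the normalized case all columns have unit norm. The added columns are linearly independent and vanish on the third part of (\ref{eq:W}). Hence
\begin{equation}\label{eq:ker}
\ker\Ph=\ker\B A\times\{\B 0\}.
\end{equation}

\subsection{A Single Iteration on the Extension}

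Fix an admissible pair for $\Ph$ and one iteration of OMP$_e$. Write $\B r=\Ph(\B x-\tilde{\B x})$ with $\tilde{\B x}$ supported in $S$. Let $z_j=x_j-\tilde x_j$ for every index $j$, and put
\begin{align}
&\B z=(z_j)_{j\in[n]},\qquad \B v=\B A\B z,\qquad \B f=\B W^*\B r, \nonumber\\
&U=(S\cup T)\cap[n],\qquad I=U-S. \nonumber
\end{align}
Then $\B z$ is supported in $U$ and agrees with $\B x$ on $[n]-S$. Also $|I|\le k$, and $c_j=\ip{\B a_j}{\B f}$ for $j\in[n]$.

Let $\B r_0$ be the entrance part of $\B r$, and let $u_{t,l}=\sqrt{m\kappa^t}\ip{\B e_{t,l}}{\B r}$. By (\ref{eq:W}),
\begin{equation}\label{eq:f}
\B f=\B f_0+\frac1m\sum_{t,l}u_{t,l}\B b_{t,l}+\kappa^{J+1}\B v,
\end{equation}
where $\B f_0=(\B R\B F^*+\sqrt\kappa\,\B G^*)\B r_0$. The correlations of the two erasers of row $(t,l)$ differ by $2(1-\eta)u_{t,l}$. Therefore
\begin{equation}\label{eq:u}
(1-\eta)|u_{t,l}|\le\lambda,
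\end{equation}
and each row $(t,l)$ contributes at most $2\beta\lambda/m$ in norm to (\ref{eq:f}).

Call row $(t,l)$ \emph{clean} if neither of its erasers lies in $T\cup S_0$. All but at most $s$ rows are clean. For a clean row, the component of $\B r$ in the plane of $\B e_{t,l}$ and $\B e'_{t,l}$ is obtained from that of $\B W\B v$ by projecting out the selected erasers. Hence
\begin{equation}\label{eq:clean}
u_{t,l}=\omega_{t,l}\,\kappa^t\ip{\B b_{t,l}}{\B v},
\end{equation}
where $\omega_{t,l}$ is $1$, $1-\epsilon_t^2$ or $0$ when zero, one or two of its erasers are selected. A clean row is \emph{live} if $\omega_{t,l}\neq0$. The \emph{current block} is the first block with at least $2d^2$ live rows, if there is one.

An iteration is \emph{early} if we are in the normalized case and at least $2d+1$ entrance erasers lie outside $S\cup T$. All other iterations are \emph{late}.

\begin{lemma}\label{lem:late}
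At a late iteration with current block $t$,
\begin{equation}\label{eq:late1}
\kappa^t\|\B v\|\le4\lambda/\rho
\end{equation}
and
\begin{equation}\label{eq:late2}
\Big\|\B f-\frac1m\sum_{l:\,(t,l)\text{ clean}}u_{t,l}\B b_{t,l}\Big\|\le\nu\lambda .
\end{equation}
If moreover $|U|\le s$ and the iteration selects $j\in[n]$, then $j\in T$.
\end{lemma}
\begin{IEEEproof}
Applying (\ref{eq:u}) and (\ref{eq:clean}) to $2d^2$ live rows gives $(1-\eta)^2\rho\kappa^t\|\B v\|\le\lambda$, hence (\ref{eq:late1}). The terms of (\ref{eq:f}) omitted in (\ref{eq:late2}) fall into three classes, and we bound each by $\nu\lambda/3$.

The first is $\B f_0$. In the normalized case, $\B r_0$ vanishes on the rows whose erasers are selected. It thus has at most $2d+s$ nonzero entries, each of magnitude at most $\lambda$. The rows of $\B F\B R+\sqrt\kappa\,\B G$ have norm at most $2\sqrt{2d/L}$, so (\ref{eq:mL}) applies. In the other case, $\|\B f_0\|\le\|\B r_0\|\le\sqrt L\lambda/\Lambda=\nu\lambda/3$.

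The second class consists of the rows which are not clean and the rows of earlier blocks. At most $s+2d^2J$ of them contribute, so (\ref{eq:mL}) applies again.

The third consists of the clean rows of later blocks and the last term of (\ref{eq:f}). They contribute $O(\kappa^{t+1})\|\B v\|$, which is $O(\kappa)\lambda$ by (\ref{eq:late1}). This proves (\ref{eq:late2}).

Now let $|\ip{\B a_j}{\B f}|=\lambda$. Put $u_l=(1-\eta)u_{t,l}/\lambda$ on the clean rows of block $t$, and $u_l=0$ on its other rows. By (\ref{eq:u}) and (\ref{eq:clean}), these numbers are as in Lemma~\ref{lem:safe} for the $s$-sparse vector $(1-\eta)\kappa^t\B z/\lambda$. By (\ref{eq:late2}), the left side of (\ref{eq:safe}) is at least $(1-\eta)(1-\nu)\ge1-2\eta$. Hence $x_j=z_j\ne0$.
\end{IEEEproof}

The guards protect the original columns until the entrance rows have been erased.

\begin{lemma}\label{lem:early}
At an early iteration,
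\begin{equation}\label{eq:early1}
\sqrt\kappa\,\|\B v\|\le\lambda/\rho .
\end{equation}
If the iteration selects $j\in[n]$, then $S\cap[n]=\emptyset$. If in addition $T\cup S_0\subset[n]$, then $j\in T$.
\end{lemma}
\begin{IEEEproof}
Let $H$ run over the guards, with associated vectors $\B p_H$. On the entrance rows whose erasers lie outside $S\cup T$, the vector $\B r_0$ agrees with $\B F\B v'+\sqrt\kappa\,\B G\B v$, where
\begin{equation}
\B v'=\B R\B v+\sqrt{1-\kappa}\sum_Hz_H\B p_H. \nonumber
\end{equation}
Since $\|\B r_0\|_\infty\le\lambda$, the choice of $\rho$ gives (\ref{eq:early1}) and $\|\B v'\|\le\lambda/\rho$.

Let $\B g=\sqrt{1-\kappa}\,\B F^*\B r_0$. Then $\|\B g\|=O(\lambda)$ and $\|\B f_0-\B g\|=O(\sqrt\kappa)\lambda$. In (\ref{eq:f}), the rows which are not clean contribute at most $\nu\lambda/3$. The clean rows and the last term contribute $O(\kappa)\|\B v\|=O(\sqrt\kappa)\lambda$. Thus
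\begin{equation}\label{eq:fg}
\|\B f-\B g\|\le\nu\lambda.
\end{equation}

Put $g_H=\ip{\B p_H}{\B g}$. A guard has correlation $c_H=g_H+\kappa z_H$. Therefore
\begin{equation}
\sum_Hg_H(c_H-g_H)=\frac{\kappa\ip{\B v'-\B R\B v}{\B g}}{\sqrt{1-\kappa}}=O(\sqrt\kappa)\lambda^2. \nonumber
\end{equation}
The term of $H$ equals $-g_H^2$ if $H\in S$, vanishes if $H\notin S\cup T$, and is always at most $\lambda^2/4$. If $T$ contains $s'$ guards, it follows for small $\kappa$ that
\begin{equation}\label{eq:guards}
\sum_{H\in S}g_H^2\le(s'/4+\nu^2)\lambda^2 .
\end{equation}

Each vector $\B p$ has at least $s$ guards outside $T$. If one of them is unselected, its correlation is $\ip{\B p}{\B g}$. If all are selected, then (\ref{eq:guards}) applies with $s'\le s$. In both cases $|\ip{\B p}{\B g}|\le\lambda$. With (\ref{eq:fg}), we obtain for all $j\in[n]$ and $\B o\in\mathcal O_j$
\begin{equation}\label{eq:ring}
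\cos\vartheta\,|\ip{\B a_j}{\B f}|+\sin\vartheta\,|\ip{\B o}{\B f}|\le(1+\nu)\lambda .
\end{equation}

Suppose that $j\in[n]$ is selected. Changing the sign of $\B x$ if necessary, let $\ip{\B a_j}{\B f}=\lambda$. We have $1+\nu-\cos\vartheta\le\vartheta^2$ and $\sin\vartheta\ge\vartheta/2$, so (\ref{eq:ring}) yields
\begin{equation}\label{eq:align}
\|\B f-\lambda\B a_j\|\le2\sqrt d\,\vartheta\lambda .
\end{equation}
As $2\sqrt d\,\vartheta<\chi$, no original column has zero correlation. Hence $S\cap[n]=\emptyset$.

Assume in addition that $T\cup S_0\subset[n]$. Then $S_0=\emptyset$ and $s'=0$. A selected guard would satisfy $|\ip{\B p_H}{\B f}|\le2\nu\lambda\le\vartheta\lambda$, by (\ref{eq:fg}) and (\ref{eq:guards}). But $\B p_H$ is within distance $\vartheta$ of a column of $\B A$, so (\ref{eq:align}) gives
\begin{equation}
|\ip{\B p_H}{\B f}|\ge(\chi-\vartheta-2\sqrt d\,\vartheta)\lambda>\vartheta\lambda. \nonumber
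\end{equation}
Thus $S$ contains only erasers.

However, the first iteration of this run does not select an eraser. That iteration is early and has $\B r=\B W\B v$, so $\B f=\B v$. Inequality (\ref{eq:ring}) gives $\|\B v\|\le4\sqrt d\lambda/\vartheta$ there, and every eraser has correlation of magnitude at most $\nu\|\B v\|\le2\sqrt d\,\vartheta\lambda<\lambda$.

Consequently $j$ is selected at the first iteration, where $\B f=\B A\B z$ and $\B z$ is the $k$-sparse signal itself. By (\ref{eq:align}) and (\ref{eq:mu}), $|x_j-\lambda|<\lambda$. Hence $j\in T$.
\end{IEEEproof}

An iteration \emph{opens} a block if it is the first to select an eraser of a clean row of that block. A test $(U',i,\hz)$ \emph{matches} an iteration if $U'=U$, the support of $\hz$ lies in $I$, and $\|\B z_I/z_i-\hz\|_1\le\xi$. If $|U|\le s$ and $I\ne\emptyset$, then one of the $P$ listed tests matches, as is seen by taking $i\in I$ with $|x_i|$ largest.

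\begin{lemma}\label{lem:open}
If an iteration opens block $t$, then all earlier blocks have been opened, $I\neq\emptyset$, and test $t$ does not match the iteration.
\end{lemma}
\begin{IEEEproof}
If the selected eraser belongs to row $(t,l)$, then
\begin{equation}\label{eq:open}
\lambda=(1-\eta)\kappa^t|\ip{\B b_{t,l}}{\B v}|\le\beta\kappa^t\|\B v\| .
\end{equation}
For small $\kappa$ this contradicts (\ref{eq:early1}), so the iteration is late. An unopened block has at least $m-s\ge2d^2$ live rows. Hence there is a current block $t'\le t$. If $t'<t$, then (\ref{eq:late1}) for $t'$ contradicts (\ref{eq:open}). So $t'=t$, and all earlier blocks have been opened.

Every clean row of block $t$ has $\omega_{t,l}=1$. By (\ref{eq:late2}), (\ref{eq:open}) and (\ref{eq:mL}),
\begin{equation}
\|\kappa^{-t}\B f-\B Q_t\B v\|\le\Big(\nu\beta+\frac{s\beta^2}{m}\Big)\|\B v\|\le\xi\|\B v\|. \nonumber
\end{equation}
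Since $\B v\neq\B 0$ and $\xi<q$, this gives $\sum_{j\in I}z_jc_j=\ip{\B f}{\B v}>0$. Hence $I\ne\emptyset$. If test $t$ matched, we could apply Lemma~\ref{lem:prog} to $\B z/z_i$ and $\kappa^{-t}\B f/z_i$. With (\ref{eq:open}) it would give $|c_i|>\lambda$, which is impossible.
\end{IEEEproof}

\subsection{Characterization of the Online Guarantees}\label{sec:char}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\B A\in\mathbb{R}^{d\times n}$ and $1\le k\le s$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some extension of $\B A$ has the online guarantee of order $(s,k)$.
\item[(ii)] Every nonzero $\B h\in\ker\B A$ satisfies $\|\B h\|_0>s+k$ and $\|\B h\|_\infty<\sigma_s(\B h)$.
\end{enumerate}
In this case the extension can be chosen with null space $\ker\B A\times\{\B 0\}$. If $\B A$ has unit-norm columns, no two of them orthogonal, the extension can at the same time have unit-norm columns.
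\end{theorem}
\begin{IEEEproof}
Assume (i), and regard a nonzero $\B h\in\ker\B A$ as a null vector of the extension $\Ph$. If $\|\B h\|_0\le s+k$, split its support into sets $S_0$, $I$, $I'$ of sizes at most $s-k$, $k$, $k$. The distinct signals $\B h_{S_0\cup I}$ and $-\B h_{I'}$ have the same observations, and both are admissible with $S_0$. This contradicts (i).

Next let $U$ index the $s$ largest magnitudes of $\B h$, with the largest at $i$. Suppose that $|h_i|\ge\sigma_s(\B h)$, where $\sigma_s(\B h)>0$ by the first part. Consider any iteration with $U-\{i\}\subset S$ and $|c_i|=\lambda$. From $\sum_jh_jc_j=0$ we get
\begin{equation}\label{eq:nec}
|h_i|\lambda\le\sum_{j\notin U}|h_j||c_j|\le\sigma_s(\B h)\lambda\le|h_i|\lambda .
\end{equation}
So some $j\notin U$ also has $|c_j|=\lambda$. Thus, once $U-\{i\}$ is selected, ties can be broken so that $i$ never is. This contradicts (i) for $\B x=\B e_i$ and $S_0=U-\{i\}$.

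Now assume (ii), take the extension constructed above, and fix an admissible pair. We show by induction that throughout the run:
\begin{enumerate}
\item[(a)] at most one index of $[n]-T$ has been added to $S_0$, and none if $T\cup S_0\subset[n]$;
\item[(b)] block $J$ has not been opened.
\end{enumerate}
Both hold initially. Note that (a) implies $|U|\le s$, because $|(T\cup S_0)\cap[n]|\le s-1$ unless $T\cup S_0\subset[n]$.

Suppose that (a) and (b) hold up to the start of some iteration. By (b) there is a current block. If the iteration is late, Lemma~\ref{lem:late} shows that it adds no index of $[n]-T$. If it is early, Lemma~\ref{lem:early} shows that it preserves (a).

For (b), consider all iterations up to and including this one. The pair $(U,I)$ changes only when an original index is added, which by (a) happens at most $k+1$ times. So these iterations form at most $k+2$ intervals on which $U$, $I$ and $\B z_I$ are constant. By Lemma~\ref{lem:open}, blocks are opened in the order $1,2,\dots$, and none is opened while $I=\emptyset$. While $I\neq\emptyset$, any $P$ consecutive blocks include one whose test matches throughout the interval, and this block cannot be opened there. Each interval therefore opens fewer than $P$ blocks. The total is less than $J$, which proves (b).

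Each iteration adds a new index, so the run ends with $\B r=\B 0$. If $\tilde{\B x}$ is any solution supported in the final set $S$, then $\B x-\tilde{\B x}\in\ker\Ph$. By (\ref{eq:ker}) this vector is supported in $U$. Since $|U|\le s$, it is zero by (ii). The remaining claims were checked in the construction.
\end{IEEEproof}

The same condition also has a meaning for ordinary runs, which start from the empty set.

\begin{corollary}\label{cor:cold}
Condition (ii) with $s=k=K$ holds if and only if $\B A$ has an extension on which OMP$_e$ recovers every $K$-sparse signal supported in $[n]$ without selecting a false index from $[n]$.
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{thm:main} and statement (a) in its proof provide such an extension. Conversely, uniqueness of $K$-sparse solutions gives $\|\B h\|_0>2K$ for every nonzero $\B h\in\ker\B A$. Suppose that $|h_i|\ge\sigma_K(\B h)$, with $U$ and $i$ as above, and let $\B x$ have support $U-\{i\}$.

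There are finitely many sets $S$. So for small $\epsilon>0$, at each $S$ where $\B x$ leaves a nonzero residue, so does $\B x+\epsilon\B e_i$, and every maximizing index for the latter is one for $\B x$. A run for $\B x+\epsilon\B e_i$ thus begins with a complete run for $\B x$. This selects $U-\{i\}$ but not $i$. By (\ref{eq:nec}), the run can be continued without ever selecting $i$, a contradiction.
\end{IEEEproof}

\section{Comparison with Basis Pursuit}\label{sec:BP}

\subsection{The Number of Observations}

If some $n$ columns of $\Ph$ have rank $d$, then $d$ observations of a signal on those columns determine the input of OMP$_e$. For BP, (\ref{eq:FPRU}) applies to every set of $n\ge2K$ columns. The corresponding bound for OMP$_e$ is different.

\begin{theorem}\label{thm:rank}
Let $K\ge2$ and $n\ge2K$. If OMP$_e$ recovers all $K$-sparse signals on $\Ph$, then any $n$ columns of $\Ph$ have rank at least $K\ln n/(7\ln K)$. Conversely, there is a matrix with unit-norm columns and the online guarantee of order $(K,K)$ whose first $n$ columns have rank at most $\lceil CK\ln n/\ln K\rceil$, where $C$ is an absolute constant.
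\end{theorem}
\begin{IEEEproof}
Let $\B x\neq\B 0$ be recovered, and consider the iteration which selects its last correct index $i$. For any $\B u$ with $\Ph\B u=\B y$,
\begin{equation}\label{eq:last}
|x_i|\lambda=|\ip{\B y}{\B r}|\le\lambda\|\B u\|_1 .
\end{equation}
We combine this with a volume argument as in \cite{FPRU}. Let the $n$ columns form a matrix $\B A$ of rank $d$. Give its range the norm $\B y\mapsto\min\{\|\B u\|_1:\B A\B u=\B y\}$, and let $p=\lfloor K/2\rfloor$. Sums of $p$ distinct columns have norm at most $p$. Two such sums differ by the image of a nonzero $K$-sparse vector with entries in $\{0,\pm1\}$, so by (\ref{eq:last}) they are at distance at least $1$. Packing balls of radius $1/2$ gives $\binom np\le(2p+1)^d$.

Since $p\ge K/3$ and $2p+1\le K^2$, we get $K\ln(n/K)\le6d\ln K$. Uniqueness of $K$-sparse solutions gives $d\ge2K$. Together these yield $K\ln n\le7d\ln K$.

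For the converse, let $d=\lceil CK\ln n/\ln K\rceil$ with $C\ge96$. Obtain $\B A$ by normalizing the columns of a $d\times n$ standard Gaussian matrix. Almost surely, no two columns are orthogonal.

Suppose that the singular values of all $d\times2K$ submatrices of the Gaussian matrix lie in a positive interval whose endpoints have ratio $\theta$. The column norms lie in that interval too, so $\B A$ has the same property with ratio $\theta^2$. As in \cite{Candes}, split a null vector of $\B A$ into pieces $\B h_0,\B h_1,\dots$ of $K$ entries, in order of decreasing magnitude. Then
\begin{equation}
\|\B h\|_\infty\le\|\B h_0+\B h_1\|\le\theta^2\sum_{j\ge2}\|\B h_j\|\le\frac{\theta^2}{\sqrt K}\,\sigma_K(\B h). \nonumber
\end{equation}
By Theorem~\ref{thm:main}, it suffices to achieve $\theta^2<\sqrt K$.

The singular values of a $d\times2K$ standard Gaussian matrix are within $\sqrt{2K}+\tau$ of $\sqrt d$, except with probability $2e^{-\tau^2/2}$ \cite[Theorem II.13]{DS}. Take $\tau=\sqrt{6K\ln n}$ and a union bound over at most $n^{2K}$ submatrices. Except with probability $2n^{-K}$, all singular values lie between $(1-\Delta)\sqrt d$ and $(1+\Delta)\sqrt d$, where $\Delta=4\sqrt{\ln K/C}$.

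We also use \cite[Proposition 10.4]{HMT}. With $d'=d-2K+1$ and $\tau\ge1$, it states that the least singular value is at most $d'/(e\tau\sqrt d)$ with probability at most $\tau^{-d'}$. Here $d'\ge d/2$. For $K$ above an absolute constant $K_0$, take $\tau=K^{1/8}/(2e)\ge K^{1/16}$, so that $\tau^{-d'}\le n^{-3K}$. Except with a further probability $n^{-K}$, all singular values then exceed $K^{-1/8}\sqrt d$.

If $K_0$ is large enough, then for $K>K_0$ we obtain $\theta^2\le K^{1/4}(1+4\sqrt{\ln K})^2<\sqrt K$. For $K\le K_0$, enlarge $C$ so that $\Delta\le0.05$, which gives $\theta^2<\sqrt2$. Thus $\B A$ has the required extension with probability at least $1-3n^{-K}>0$.
\end{IEEEproof}

For $n=K^2$ the rank is far below the level at which BP succeeds on random matrices \cite{DT}. We include a direct argument for normalized columns.

\begin{corollary}\label{cor:most}
As $K\to\infty$, there are matrices with unit-norm columns on which OMP$_e$ recovers all $K$-sparse signals, whose first $K^2$ columns have rank $O(K)$, and on which BP fails for a fraction $1-o(1)$ of the signed supports of size $K$ in those columns.
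\end{corollary}
\begin{IEEEproof}
Use the random matrix $\B A$ above, with $n=K^2$ and $d=\lceil2CK\rceil$. Fix a vector $\B u$ with $K$ entries $\pm1$ and the rest zero, and let $\B y=\B A\B u$. Since $\mathbb E\|\B y\|^2=K$, we have $\|\B y\|^2\le K\sqrt{\ln K}$ with probability $1-o(1)$.

Condition on $\B y$. By the Gaussian tail estimate, for large $K$ each column outside the support satisfies $\ip{\B a_j}{\B y}\ge\|\B y\|\sqrt{\ln K/d}$ with probability at least $K^{-2/3}$. So with probability $1-o(1)$ there are $n'\ge K^{4/3}/2$ such columns. Their components orthogonal to $\B y$ have independent uniform directions. By Wendel's theorem \cite{Wendel}, the convex hull of these components misses the origin with probability $2^{1-n'}\sum_{j<d-1}\binom{n'-1}{j}=o(1)$.

Hence, with probability $1-o(1)$, we have $\B y=\B A\B u'$ with $\|\B u'\|_1\le\|\B y\|\sqrt{d/\ln K}<K$. Adding a small positive multiple of $\B u'-\B u$ then lowers the $\ell_1$ norm of any signal with sign pattern $\B u$. Markov's inequality, applied to the fraction of patterns where this does not happen, completes the proof.
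\end{IEEEproof}

\subsection{A Separation with Few Iterations}

The preceding matrices may take OMP$_e$ through a vast number of iterations. This is not needed to separate it from BP.

\begin{theorem}\label{thm:small}
For every $K\ge2$ there is a $(1000K+1)\times(1000K+2)$ matrix with unit-norm columns on which OMP$_e$ recovers every $K$-sparse signal within $4K+3$ iterations, while BP fails on a $2$-sparse signal.
\end{theorem}
\begin{IEEEproof}
Let $m=1000K$, and work in $\mathbb{R}^2\oplus\B 1^\perp$, where $\B 1\in\mathbb{R}^m$ is the all-ones vector. The columns are an orthonormal basis $\phi_a,\phi_b$ of $\mathbb{R}^2$ and
\begin{equation}
\phi_j=0.8\,\phi_a+0.21\,\phi_b+\sqrt\zeta\,(\B e_j-\B 1/m),\quad j\in[m]. \nonumber
\end{equation}
They have unit norm for $\zeta=0.3159/(1-1/m)$. Up to scaling, their only linear relation is
\begin{equation}\label{eq:rel}
0.8\,\phi_a+0.21\,\phi_b=\frac1m\sum_{j\in[m]}\phi_j .
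\end{equation}
The coefficients on the left have $\ell_1$ norm $1.01>1$, so BP fails on them.

Let $\B x$ be $K$-sparse, and write $\B r=\Ph\B z$ with $\B z=\B x-\tilde{\B x}$. Put $Z=\sum_{j\in[m]}z_j$ and $\alpha=0.6841-\zeta/m$, so that $\zeta/\alpha<1$. The correlations are
\begin{equation}
c_a=z_a+0.8Z,\quad c_b=z_b+0.21Z,\quad c_j=c_0+\zeta z_j, \nonumber
\end{equation}
where $c_0=0.8z_a+0.21z_b+\alpha Z$.

Call an iteration \emph{bad} if it selects a false index in $[m]$, in which case $\lambda=|c_0|$. We claim that $t=|S\cap[m]|\le3K$ at every bad iteration. Consider one, and assume the claim for the earlier ones. At most $3K+1$ false indices of $[m]$ have been selected. Hence $c_j=c_0$ for all but at most $5K$ indices $j\in[m]$, and (\ref{eq:rel}) gives
\begin{equation}
|0.8\,c_a+0.21\,c_b-c_0|\le0.01|c_0|. \nonumber
\end{equation}
The nonnegative numbers $d_a=1-c_a/c_0$ and $d_b=1-c_b/c_0$ therefore satisfy $0.8d_a+0.21d_b\le0.02$. In particular $c_a,c_b\ne0$. So $a$ and $b$ are unselected, $z_a=x_a$ and $z_b=x_b$. It follows that
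\begin{align}
\frac{0.8x_b-0.21x_a}{c_0}&=\frac{0.8c_b-0.21c_a}{c_0} \nonumber\\
&=0.59-0.8d_b+0.21d_a\in[0.5,\,0.6]. \nonumber
\end{align}
The first numerator does not change during the run. Thus the values of $c_0$ at the bad iterations so far have a common sign, say positive, and their ratios are at most $1.2$.

Every $j\in S\cap[m]$ has $z_j=-c_0/\zeta$. Substituting this into the formula for $c_0$ gives
\begin{equation}\label{eq:c0}
c_0\Big(t+\frac\zeta\alpha\Big)=\zeta\sum_{j\in[m]-S}x_j+\frac\zeta\alpha(0.8x_a+0.21x_b).
\end{equation}
Let $c_0'$ and $t'$ be the values at the first bad iteration. There, at most $K-t'$ correct indices of $[m]$ are unselected. Each satisfies $c_0'+\zeta x_j\ge-c_0'$, so its later selection raises the right side of (\ref{eq:c0}) by at most $2c_0'$. Hence
\begin{equation}
c_0(t+\zeta/\alpha)\le c_0'(2K+\zeta/\alpha), \nonumber
\end{equation}
and $t\le2.4K+0.2\le3K$. This proves the claim.

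The run thus selects at most $3K+3$ false indices, counting $a$ and $b$. So $S\cup T$ omits some column. As (\ref{eq:rel}) involves every column, those in $S\cup T$ are linearly independent, and $\B x$ is recovered.
\end{IEEEproof}

\begin{remark}
On a block-diagonal matrix, a run of OMP$_e$ interleaves runs on the blocks. Combine the matrix of Theorem~\ref{thm:small} with a normalized random sign matrix having $\delta_{31K}\le1/3$ \cite{BDDW}, and apply \cite{Zhang}. For every $N\ge1031K+2$, this gives unit-norm columns, $M=O(K\log(N/K))$, and recovery of all $K$-sparse signals within $34K+3$ iterations, while BP still fails at sparsity $2$.
\end{remark}

\section{Conclusion}

Residue-based termination changes what OMP requires of a null space. Without false selections, the tail of a null vector must outweigh as many leading entries as there are missing indices. With them, it need only outweigh the largest entry. Together with uniqueness, this is the exact condition for online guarantees, up to added columns which take part in no linear dependence. It follows that uniform recovery by OMP$_e$ does not imply uniform recovery by BP, even at sparsity $2$.

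Some questions remain. For runs from the empty set which may select arbitrary false indices, we have determined the order of the least rank, but not the exact null space condition. Moreover, the saving in Theorem~\ref{thm:rank} concerns a subset of the columns. For the whole matrix we have proved $M\ge K\ln N/(7\ln K)$, and we do not know whether $M=o(K\log(N/K))$ is attainable. Deciding this would require either a much more economical construction or an obstruction beyond (\ref{eq:P}).

\begin{thebibliography}{99}

\bibitem{BP} S.~S. Chen, D.~L. Donoho, and M.~A. Saunders, ``Atomic decomposition by basis pursuit,'' \emph{SIAM J. Sci. Comput.}, vol.~20, 1998.

\bibitem{Pati} Y.~C. Pati, R.~Rezaiifar, and P.~S. Krishnaprasad, ``Orthogonal matching pursuit: Recursive function approximation with applications to wavelet decomposition,'' in \emph{Proc. Asilomar Conf.}, 1993.

\bibitem{KE} N.~B. Karahanoglu and H.~Erdogan, ``Online recovery guarantees and analytical results for OMP,'' arXiv preprint, 2012.

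\bibitem{GN} R.~Gribonval and M.~Nielsen, ``Sparse representations in unions of bases,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.

\bibitem{CDD} A.~Cohen, W.~Dahmen, and R.~DeVore, ``Compressed sensing and best $k$-term approximation,'' \emph{J. Amer. Math. Soc.}, vol.~22, 2009.

\bibitem{FPRU} S.~Foucart, A.~Pajor, H.~Rauhut, and T.~Ullrich, ``The Gelfand widths of $\ell_p$-balls for $0<p\le1$,'' \emph{J. Complexity}, vol.~26, 2010, arXiv:1002.0672.

\bibitem{Tropp} J.~A. Tropp, ``Greed is good: Algorithmic results for sparse approximation,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.

\bibitem{Plumbley} M.~D. Plumbley, ``Polar polytopes and recovery of sparse representations,'' arXiv:cs/0510032, 2005.

\bibitem{Zhang} T.~Zhang, ``Sparse recovery with orthogonal matching pursuit under RIP,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{CDD2} A.~Cohen, W.~Dahmen, and R.~DeVore, ``Orthogonal matching pursuit under the restricted isometry property,'' \emph{Constr. Approx.}, vol.~45, 2017.

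\bibitem{WS} J.~Wang and B.~Shim, ``Exact recovery of sparse signals via orthogonal matching pursuit: How many iterations do we need?'' arXiv:1211.4293.

\bibitem{Schnass} K.~Schnass, ``Average performance of orthogonal matching pursuit (OMP) for sparse approximation,'' arXiv:1809.06684, 2018.

\bibitem{GC} H.~Ge and W.~Chen, ``An optimal recovery condition for sparse signals with partial support information via OMP,'' \emph{Circuits Syst. Signal Process.}, vol.~38, 2019.

\bibitem{Soussen} C.~Soussen, R.~Gribonval, J.~Idier, and C.~Herzet, ``Joint $k$-step analysis of orthogonal matching pursuit and orthogonal least squares,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{Herzet} C.~Herzet, C.~Soussen, J.~Idier, and R.~Gribonval, ``Exact recovery conditions for sparse representations with partial support information,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{WM} J.~Wright and Y.~Ma, ``Dense error correction via $\ell^1$-minimization,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

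\bibitem{Candes} E.~J. Cand\`es, ``The restricted isometry property and its implications for compressed sensing,'' \emph{C. R. Math.}, vol.~346, 2008.

\bibitem{DS} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.

\bibitem{HMT} N.~Halko, P.~G. Martinsson, and J.~A. Tropp, ``Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions,'' \emph{SIAM Rev.}, vol.~53, 2011.

\bibitem{DT} D.~L. Donoho and J.~Tanner, ``Counting faces of randomly projected polytopes when the projection radically lowers dimension,'' \emph{J. Amer. Math. Soc.}, vol.~22, 2009.

\bibitem{Wendel} J.~G. Wendel, ``A problem in geometric probability,'' \emph{Math. Scand.}, vol.~11, 1962.

\bibitem{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin, ``A simple proof of the restricted isometry property for random matrices,'' \emph{Constr. Approx.}, vol.~28, 2008.

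\end{thebibliography}

\end{document}
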